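# When Nonmonotone Line Search Meets Diagonal Linear Networks: Exact Sparse Recovery from Large Initialization with Binary Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for stochastic nonmonotone line search bound the training loss, but do not say which interpolating model is found. We show that the memory of the line search can decide this. We study single-sample gradient steps, taken in epochs, on a diagonal linear network with $\pm1$ features and a large, nearly balanced random initialization. The steps use a Polyak trial value, standard backtracking constants, and a Zhang–Hager average of the sampled losses. Assuming that the minimum $\ell_1$-norm interpolant is unique, we prove that the training loss vanishes for every memory length. With a monotone or short-memory search, the predictor ends near the minimum $\ell_2$-norm interpolant. With full memory, it converges almost surely to exactly the minimum $\ell_1$-norm interpolant, with a polynomial iteration bound of large degree. On random binary data, full memory therefore learns an $s$-sparse target with polynomially bounded coefficient range from $O(s\log d)$ samples, whereas short memory still fails with a small constant multiple of $d$ samples. No injected noise, penalty, or step-size schedule is used.

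## 1 Introduction

Consider fitting $n$ training examples by solving

$$\min_x F(x):=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

An over-parameterized model has many zero-loss solutions, whose test errors can differ greatly. An optimizer for equation 1 thus also selects a model.

Stochastic line searches choose $\eta_k$ in $x_{k+1}=x_k+\eta_kd_k$ by testing

$$f_{i_k}(x_k+\eta_kd_k)\le C_k+c\,\eta_k\nabla f_{i_k}(x_k)^\top d_k.\tag{2}$$

A monotone search takes $C_k=f_{i_k}(x_k)$ (Vaswani et al., 2019). A nonmonotone search builds $C_k$ from past losses, discounted by a factor $\xi\in[0,1]$. Galli et al. (2023) pair such a test with a large Polyak trial step, and SMBFGS (Anonymous, 2026) adds a memoryless BFGS direction. Both papers report better test accuracy than monotone search on most of their tasks. Their linear-convergence theorems place an upper bound on $\xi$, while the SMBFGS experiments use $\xi=0.9999$. This leaves open whether a long memory changes what is learned.

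We show that it does, for gradient directions on a diagonal linear network with binary features. We start from a large initialization, where gradient flow behaves like a kernel method. Under the assumptions of Section 4.1, our contributions are the following.

- We prove that the training loss tends to zero for every $\xi\in[0,1]$, although the trial step is unstable near every solution.
- We identify the selected model. Short memory gives approximately the minimum $\ell_2$-norm interpolant. Full memory gives exactly the minimum $\ell_1$-norm interpolant. A nonasymptotic bound also covers long finite memory.
- We deduce that changing only $\xi$ moves the number of samples needed for sparse regression from order $d$ to order $s\log d$.

The main new step is a volume argument. The trial step expands volume in parameter space, so bounded trajectories must backtrack on a fixed fraction of their iterations. Each backtrack certifies a loss comparable to the reference value. With full memory the cumulative loss therefore diverges, and this cumulative loss acts as the weight of an $\ell_1$ penalty.

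Section 2 discusses earlier work and Section 3 specifies the method. Section 4 states the main theorem, Section 5 gives its statistical consequence, and Section 6 concludes. The proofs are in the appendix.

## 2 Related works

The closest results fall into three groups.

- **Nonmonotone line search.** Averaged reference values are due to Zhang & Hager (2004). Galli et al. (2023) combine them with stochastic Polyak steps (Loizou et al., 2021) and a reset rule. Anonymous (2026) extends this to quasi-Newton directions. Galli et al. (2026) relate the large steps of nonmonotone searches to sharpness.
- **Implicit bias in diagonal networks.** Gradient flow selects the $\ell_1$ solution as the initialization vanishes and the $\ell_2$ solution as it grows (Woodworth et al., 2020). Sampling noise reduces the effective initialization (Pesme et al., 2021). Even et al. (2023) give an exact formula for this reduction under discrete steps; see also Sanyal et al. (2026). Our equation 7 is the binary-feature case of that mechanism. Andriushchenko et al. (2023) argue, through a stochastic model and experiments, that keeping the loss elevated with large steps promotes sparsity.
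- **Regularization by sustained fluctuations.** Injected label noise can recover sparse targets from large initialization. This is known with a staged step-size schedule (HaoChen et al., 2021), in a small-step limit (Li et al., 2022), and in continuous time (Pillaud-Vivien et al., 2022). Arora et al. (2022) derive a sharpness-reducing drift for normalized gradient descent with small steps.

Here the labels are exact, the step sizes stay bounded away from zero, and the effective initialization is driven all the way to zero. We know of no earlier proof that a line search produces exact $\ell_1$ minimization. Our volume argument adapts the idea behind data-rate theorems in control (Tatikonda & Mitter, 2004; Nair et al., 2004).

## 3 Methods

### 3.1 Preliminaries on diagonal linear networks

Let $A\in\{\pm1\}^{n\times d}$ have rows $a_i^\top$, and let $y\ne0$ lie in its range. The parameters are $x=(u,v)\in\mathbb R^{2d}$, and

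$$\beta(x)=u\odot u-v\odot v,\qquad f_i(x)=\tfrac12\big(a_i^\top\beta(x)-y_i\big)^2.$$

Write $\beta_k=\beta(x_k)$. The minimum $\ell_2$-norm interpolant is $A^+y$, where $A^+$ is the pseudoinverse. The minimum $\ell_1$-norm interpolant solves

$$\min_\beta\|\beta\|_1\quad\text{subject to}\quad A\beta=y.\tag{3}$$

### 3.2 The line-search algorithm

Put $f_k=f_{i_k}(x_k)$, $g_k=\nabla f_{i_k}(x_k)$ and $d_k=-g_k$. Starting from $Q_0=\bar C_{-1}=0$, define

$$Q_{k+1}=\xi Q_k+1,\qquad \bar C_k=\frac{\xi Q_k\bar C_{k-1}+f_k}{Q_{k+1}},\qquad C_k=\max\{\bar C_k,f_k\}.\tag{4}$$

We call $m=1/(1-\xi)\in[1,\infty]$ the *memory*. The choice $\xi=0$ gives monotone search. For $\xi=1$, $\bar C_k$ is the mean of all sampled losses so far.

With $q_0=0$, the step size and reset counter are

$$\eta_k=\min\Big\{\frac{f_k}{c_p\|g_k\|^2},\eta_{\max}\Big\}\delta^{q_k+\ell_k},\qquad q_{k+1}=\max\{q_k+\ell_k-1,0\},\tag{5}$$

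where $\ell_k\ge0$ is the least integer for which equation 2 holds. We use the constants of the SMBFGS experiments:

$$c=\tfrac12,\qquad c_p=\tfrac1{10},\qquad\delta=\tfrac12.$$

In this model $f_k/\|g_k\|^2=1/(8\|x_k\|^2)$, and we use this value also when $f_k=0$.

The step-size rule differs from that of Galli et al. (2023) and Anonymous (2026) in one respect. They feed the maximum $C_{k-1}$ back into the average. We keep the Zhang–Hager average itself and take the maximum only in the test.

## 4 Convergence analysis

### 4.1 Basic assumptions

**Assumption 4.1 (Epochs).** The indices $i_k$ are chosen independently of $x_0$. Each epoch $i_{jn},\dots,i_{jn+n-1}$ is a permutation of $\{1,\dots,n\}$.

**Assumption 4.2 (Unique solution).** Problem 3 has a unique solution $\beta^*$.

Write $N^*=\|\beta^*\|_1$, and let $\beta_{\min}$ be the smallest magnitude of a nonzero entry of $\beta^*$. The polyhedron $\{A\beta=y,\ \|\beta\|_1\le N^*\}$ is a single point. The error bound of Hoffman (1952) therefore gives a $\kappa\ge1$ with

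$$\|\beta-\beta^*\|_1\le\kappa\big[(\|\beta\|_1-N^*)_++\|A\beta-y\|_\infty\big]\qquad\text{for all }\beta.\tag{6}$$

Let $\Lambda\ge2$ be an upper bound on $n$, $d$, $\kappa$, $\|A^+\|_2$, $N^*$ and $1/\beta_{\min}$.

**Assumption 4.3 (Initialization and cap).** The point $x_0$ is uniform on $[\alpha,\alpha+\alpha^{-2}]^{2d}$, and $\eta_{\max}\in[2/N^*,\infty]$.

### 4.2 Convergence properties

**Theorem 4.1 (Memory selects the interpolant).** *There is a universal constant $K$ such that the following hold under Assumptions 4.1–4.3 whenever $\alpha\ge\Lambda^K$.*

1. *For every $\xi\in[0,1]$, $F(x_k)\to0$.*
2. *If $m\le\alpha$, and in particular if the search is monotone, then*
$$\limsup_{k\to\infty}\|\beta_k-A^+y\|_2\le\alpha^{-1/2}.$$
3. *If $\xi=1$, then almost surely $\sum_kf_k=\infty$ and $\beta_k\to\beta^*$.*
4. *For each $\xi\in[0,1]$, with probability at least $1-1/\alpha$,*
$$\|\beta_k-\beta^*\|_1\le\alpha^{16}\min\{k,m\}^{-1/800}\qquad\text{for all }k\ge1.$$

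The limit in part 3 does not depend on the initialization scale or on the sample order. Parts 2 and 4 place the transition between the two interpolants at a memory polynomial in $\alpha$. The exponents are not optimized and are too poor to predict practical running times.

Part 3 also shows that the loss does not converge linearly at full memory. In the proof, this slow decay is what produces sparsity.

## 5 Statistical study

Suppose that the features are independent uniform signs and $y=A\beta^\circ$. The test risk is

$$\mathcal R(\beta)=\mathbb E_a\big(a^\top(\beta-\beta^\circ)\big)^2=\|\beta-\beta^\circ\|_2^2.$$

**Corollary 5.1 (Separation in sample size).** *There are universal constants $K_0,c_0>0$ with the following property. Let $\beta^\circ$ have $s\ge1$ nonzero entries, with magnitudes in $[1/d,d]$, and let*

$$K_0\,s\log(ed/s)\le n\le d/K_0.$$

*Suppose that Assumptions 4.1 and 4.3 hold with $\alpha\ge d^{2K}$. With probability at least $1-4e^{-c_0n}-4n/d$ over $A$:*

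- *for $\xi=1$, $\mathcal R(\beta_k)\to0$ almost surely;*
- *for every $m\le\alpha$, the training loss vanishes but $\liminf_k\mathcal R(\beta_k)\ge\frac12\mathcal R(0)$.*

For $\alpha=d^{2K}$ and $\xi=1$, part 4 of the theorem gives test risk at most $\epsilon$ after $\operatorname{poly}(d,1/\epsilon)$ iterations, with probability at least $1-1/\alpha$ over $x_0$.

## 6 Conclusion

On diagonal linear networks with binary features and large initialization, the memory of a nonmonotone line search acts as a regularization parameter. A short memory retains the kernel solution, and full memory yields the minimum $\ell_1$-norm solution exactly.

The proof does not cover larger batches, general real-valued features, BFGS directions, or the reference that feeds its maximum back into the average. Whether the same effect explains the test accuracies observed on deep networks remains open.

## A Appendix

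### A.1 Algorithmic framework

We first rewrite the iteration in squared coordinates. Let $Z=[A,-A]$, with rows $z_i^\top$, and define

$$w_k=x_k\odot x_k,\qquad N_k=\|w_k\|_1,\qquad R_k=Zw_k-y.$$

Let $r_k$ be entry $i_k$ of $R_k$. Then $f_k=r_k^2/2$, $g_k=2r_kz_{i_k}\odot x_k$ and $\|g_k\|^2=4r_k^2N_k$. With

$$\theta_k=4\eta_kN_k,\qquad t_k=\frac{\theta_kr_k}{2N_k},$$

the update is $x_{k+1}=x_k\odot(\mathbf 1-t_kz_{i_k})$. The uncapped Polyak step corresponds to $\theta=5$.

For $z=\pm1$ and $|t|<1$, we have $2\log(1-tz)=\log(1-t^2)-2z\operatorname{artanh}t$. Hence, if $|t_j|<1$ for all $j<k$, there is a $\lambda_k\in\mathbb R^n$ with

$$w_k=w_0\odot\exp(Z^\top\lambda_k-H_k\mathbf 1),\qquad H_k:=-\sum_{j<k}\log(1-t_j^2).\tag{7}$$

Define

$$D(p,w)=\sum_j\Big(p_j\log\frac{p_j}{w_j}-p_j+w_j\Big),\qquad\mathcal P=\{p\ge0:Zp=y\},$$

$$\hat w_k=\operatorname*{argmin}_{p\in\mathcal P}D(p,w_k),\qquad E_k=D(\hat w_k,w_k),\qquad\hat N_k=\|\hat w_k\|_1.$$

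The inequality $\log s\le s-1$ gives

$$\|\sqrt p-\sqrt w\|_2^2\le D(p,w)\le\sum_j\frac{(p_j-w_j)^2}{w_j}.\tag{8}$$

### A.2 Convergence proof

**Conventions.** The symbol $\lesssim$ hides a universal constant. We use finitely many inequalities of the form $b_0(\Lambda\log\alpha)^{b_1}\le\alpha^{b_2}$, with universal positive $b_0,b_1,b_2$. All hold for $\alpha\ge\Lambda^K$ once $K$ is large. Everything before Proposition A.2 holds for every $x_0$ in the initialization cube.

The first lemma shows that $H_k$ is the weight of an $\ell_1$ penalty.

**Lemma A.1 (Entropic projection).** *As long as equation 7 holds,*

$$\hat w_k=w_0\odot\exp(Z^\top\hat\lambda_k-H_k\mathbf 1)$$

*for some $\hat\lambda_k$. The sequence $\hat N_k$ is nonincreasing, and $\hat N_k\ge\max\{N^*,2d\alpha^2e^{-H_k}\}$. Moreover, $E_0\le4\Lambda^2/\alpha^2$ and $\hat N_0\le3d\alpha^2$.*

*Proof.* Since $Z\mathbf 1=0$, the set $\mathcal P$ contains a positive vector. The minimizer $\hat w_k$ is therefore positive, and its optimality condition gives the representation. On $\mathcal P$,

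$$D(p,w_k)=D(p,w_0)+H_k\|p\|_1+\text{constant}.$$

As $H_k$ is nondecreasing, comparing the minimizers for two values of $k$ shows that $\hat N_k$ is nonincreasing. Every $p\in\mathcal P$ has $\|p\|_1\ge N^*$. The other lower bound follows from the arithmetic–geometric mean inequality on coordinates $j$ and $j+d$.

The entries of $w_0$ lie in $[\alpha^2,\alpha^2+3/\alpha]$, so $\|\beta^*-\beta_0\|_1\le2\Lambda$. Applying equation 8 to $p=w_0+((\beta^*-\beta_0)_+,(\beta^*-\beta_0)_-)\in\mathcal P$ bounds $E_0$. Finally, $\hat N_0^{1/2}\le N_0^{1/2}+E_0^{1/2}$. □

Set $\varepsilon=10^{-6}/\Lambda$. Call $k$ *regular* if $|t_j|<1$ for all $j<k$ and $E_j\le\varepsilon^2\hat N_j$ for all $j\le k$. At a regular $k$, equation 8 and Cauchy–Schwarz give

$$\|R_k\|_\infty\le\|w_k-\hat w_k\|_1\le3(\hat N_kE_k)^{1/2}\le3\varepsilon\hat N_k.\tag{9}$$

In particular, $|N_k/\hat N_k-1|\le3\varepsilon$ and $N_k\le4d\alpha^2$.

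The next lemma converts the acceptance test into an energy inequality.

**Lemma A.2 (One step).** *If $k$ is regular, then $\theta_k\in\{5,\frac52,\frac54,\frac58\}$, $|t_k|\le10\varepsilon$, and*

$$\hat N_k(E_{k+1}-E_k)\le0.85\,(0.9\,\bar C_{k-1}-f_k),\tag{10}$$

$$\frac{f_k}{6\hat N_k^2}\le H_{k+1}-H_k\le\frac{13f_k}{\hat N_k^2},\qquad\|R_{k+1}-R_k\|_\infty\le6|r_k|.\tag{11}$$

*If $\ell_k\ge1$, then $f_k\ge\bar C_k/22$.*

*Proof.* We drop the index $k$ where possible and write $i=i_k$ and $h=z_i^\top w$, so $|h|\le N$. The cap is inactive because $5/(4N)\le2/N^*$. By equation 9, every trial value $\theta\le5$ has $|t|\le10\varepsilon$.

The trial residual is $(1-\theta)r+t^2h$, where $|t^2h|\le25\varepsilon|r|$. Also $c\eta\|g\|^2=\theta f$. Equation 2 therefore reads

$$(\theta^2-\theta+1+e)f\le C_k\qquad\text{for some }|e|\le10^{-3}.$$

The relevant values are as follows.

| $\theta$ | $5$ | $5/2$ | $5/4$ | $5/8$ |
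|---|---|---|---|---|
| $\theta^2-\theta+1$ | $21$ | $4.75$ | $1.3125$ | $0.765625$ |
| $\theta^2-2\theta$ | $15$ | $1.25$ | $-0.9375$ | $-0.859375$ |

Since $C_k\ge f$, the value $5/8$ always passes. By induction $q_k\le2$, so only these four values occur. A rejection implies $22f\ge C_k\ge\bar C_k$.

Use $\hat w_k$ as a competitor in the definition of $E_{k+1}$. Since $h=r+y_i$ and $z_i^\top\hat w=y_i$,

$$E_{k+1}-E_k\le-2tr+t^2N-\hat N\log(1-t^2)+2y_i(\operatorname{artanh}t-t).$$

Here $|y_i|\le\hat N$, and $-\log(1-t^2)+2|\operatorname{artanh}t-t|\le t^2(1+|t|)$. The right side is thus at most

$$-2tr+2t^2N(1+8\varepsilon)\le(\theta^2-2\theta+200\varepsilon)f/N.$$

Consequently,

$$\hat N(E_{k+1}-E_k)\le(\theta^2-2\theta+10^{-3})f.$$

This proves equation 10 if $\theta\le5/4$ or $f=0$. In the remaining cases, acceptance forces $C_k>f$. Then $C_k=\bar C_k\le\bar C_{k-1}$, because $\bar C_k$ is a convex combination of $\bar C_{k-1}$ and $f$. Equation 10 now follows from

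$$\max\Big\{\frac{15.851}{20.999},\frac{2.101}{4.749}\Big\}<0.85\cdot0.9.$$

Equation 11 follows from $t^2=\theta^2f/(2N^2)$ and $\|w_{k+1}-w_k\|_1\le(2|t|+t^2)N$. □

Suppose that a block $J$ of consecutive regular steps starts at $k$ and visits every sample. Following each residual until its sample is visited, equation 11 gives

$$\|R_k\|_\infty^2\le\Big(6\sum_{j\in J}|r_j|\Big)^2\le72\,|J|\sum_{j\in J}f_j.\tag{12}$$

The factor $0.9$ in equation 10 makes the reference value decay. Put

$$m_k=\min\{k+1,m\},\qquad S_k=\sum_{j\le k}f_j,\qquad W_k=Q_{k+1}\bar C_k=\xi W_{k-1}+f_k.$$

**Lemma A.3 (Decay of the reference).** *If $k$ is regular, then*

$$\hat N_{k+1}E_{k+1}+S_k\lesssim\Lambda^3m_k^{0.9},\qquad\bar C_k\lesssim\Lambda^3m_k^{-0.1}.$$

*Proof.* For $k\ge1$ we have $1/Q_k\le1/k+1/m$. For finite $m$, this follows from $Q_k=m(1-\xi^k)$ and $\xi^k\le(1+k/m)^{-1}$. For $m=\infty$ it is an equality.

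Let $U_k=\hat N_{k+1}E_{k+1}+0.85W_k$. Equation 10 and the monotonicity of $\hat N_k$ give $U_0\le\hat N_0E_0\le12\Lambda^3$. For $k\ge1$ they give

$$U_k\le U_{k-1}+0.85W_{k-1}\Big(\frac{0.9}{Q_k}-\frac1m\Big)\le U_{k-1}+0.85W_{k-1}\Big(\frac{0.9}k-\frac{0.1}m\Big).$$

Hence $U_k\le(1+0.9/k)U_{k-1}$ always, and $U_k\le U_{k-1}$ for $k\ge9m$. It follows that $U^*:=\max_{j\le k}U_j\lesssim\Lambda^3m_k^{0.9}$. Also $\bar C_k\le2W_k/m_k\lesssim U^*/m_k$.

It remains to bound $S_k=W_k+m^{-1}\sum_{j<k}W_j$. The terms with $j<18m$ contribute $O(U^*)$. For $j\ge18m$, the recursion gives $W_j/m\lesssim U_j-U_{j+1}$, so these terms also contribute $O(U^*)$. □

Near a sparse solution most weights tend to zero, and the problem degenerates. The next lemma gives error bounds that hold uniformly in this limit. Let $w^*=(\beta^*_+,\beta^*_-)$.

**Lemma A.4 (Uniform error bounds).** *There is a universal $K_1$ such that, with $L=(\Lambda\log\alpha)^{K_1}$, the following hold at every regular $k$. Write $\varrho=\|R_k\|_\infty$.*

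1. *If $H_k\ge L$, then $\|w_k-w^*\|_1\le L(\varrho+1/H_k)$.*
2. *If $\varrho\le L^{-6}$, then $E_k\le2L\sqrt\varrho$.*

*Proof.* Drop the index $k$. The vector $R$ lies in the range of $A$, and $\|A^+R\|_1\le\Lambda^2\varrho$.

Let $\beta'=\beta^*+A^+R$, $p=(\beta'_+,\beta'_-)$ and $N'=\|p\|_1\le N^*+\Lambda^2\varrho$. Since $Zp=Zw$, equation 7 implies $\langle\log(w/w_0)+H\mathbf 1,\,w-p\rangle=0$. Using $w_j\le N$ in the first sum below and Jensen's inequality in the second,

$$\begin{aligned}
H(N-N')&=\sum_jp_j\log\frac{w_j}{w_{0,j}}+\sum_jw_j\log\frac{w_{0,j}}{w_j}\\
&\le N'\log\frac N{\alpha^2}+N\log\frac{4d\alpha^2}N\\
&=N'\log(4d)+(N-N')\log\frac{4d\alpha^2}N.
\end{aligned}$$

We have $N\ge1/(2\Lambda)$. So for $H\ge2\log(8\Lambda^2\alpha^2)$, we get $(N-N')_+\le2N'\log(4d)/H$. Therefore

$$(N-N^*)_+\le2\Lambda^2\varrho+2\Lambda\log(4d)/H.$$

The vector $w-(\beta_+,\beta_-)$ is nonnegative and has sum $N-\|\beta\|_1$. By equation 6,

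$$\|w-w^*\|_1\le2\|\beta-\beta^*\|_1+(N-N^*)_+\le3\kappa\big[(N-N^*)_++\varrho\big].$$

This proves the first claim.

For the second, the entries of $w$ and $\hat w$ are at most $4d\alpha^2$. Hence $\|A^\top\lambda\|_\infty$ and $\|A^\top\hat\lambda\|_\infty$ are at most $H+\log(4d)$, and

$$E\le D(\hat w,w)+D(w,\hat w)=\langle A^\top(\lambda-\hat\lambda),A^+R\rangle\le L(1+H)\varrho.$$

This suffices if $\varrho=0$ or $H\le\varrho^{-1/2}$. Otherwise $H\ge L$, and the first claim gives $\|w-w^*\|_1\le2L\sqrt\varrho\le\beta_{\min}/2$. Then $|w_j^*-w_j|\le w_j$ for every $j$. Equation 8 yields $E\le D(w^*,w)\le\|w-w^*\|_1$. □

We can now show that the iterates never leave the regular region.

**Proposition A.1 (Stability).** *Every $k$ is regular. If $m\le2\alpha$, then $H_k\le\alpha^{-2}$ for all $k$. If $\mu:=\frac14\min\{k,m\}\ge\alpha^4$, then $\|R_k\|_\infty\le\alpha^2\mu^{-1/100}$.*

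*Proof.* Note that $2\alpha^{-1/50}\le\varepsilon^2N^*$. So if $k$ is regular and $E_{k+1}\le2\alpha^{-1/50}$, then $k+1$ is regular.

*Initial phase.* We have $H_0=0$ and $E_0\le1/\alpha$. Suppose that $k$ is regular, $H_k\le\alpha^{-2}$ and $m_k\le2\alpha$. Lemma A.1 gives $\hat N_j\ge\alpha^2$ for $j\le k$. Lemma A.3 gives $\hat N_{k+1}E_{k+1}+S_k\le\alpha$. By equation 11, $H_{k+1}\le13\alpha^{-3}\le\alpha^{-2}$. Hence $\hat N_{k+1}\ge\alpha^2$ and $E_{k+1}\le1/\alpha$.

If $m\le2\alpha$, this induction covers all $k$. Otherwise it reaches the first epoch start $k_1\ge\alpha$.

*One later epoch.* Let an epoch start at a regular $k$ with $E_k\le\alpha^{-1/50}$. Take any $\mu$ with $\alpha\le\mu\le\min\{k,m\}$, and put $B=\mu^{-1/11}$. At regular steps $j\ge k$, Lemma A.3 gives $\bar C_{j-1}\le B$. By equation 10, $E$ then rises by at most $\Lambda^2B\le\mu^{-1/50}$ during the epoch. By induction, all indices through $k+n$ are regular.

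Since $N_{j+1}\ge(1-10\varepsilon)^2N_j$, we have $\hat N_k/2\le\hat N_j\le\hat N_k$ within the epoch. Equations 10 and 12 give

$$E_{k+n}\le E_k+\frac1{\hat N_k}\Big(2nB-\frac{\|R_k\|_\infty^2}{100n}\Big).$$

Put $\tau=20n\sqrt B$, so that $\tau\le L^{-6}$. If $\|R_k\|_\infty\ge\tau$, then $E$ falls by at least $2nB/\hat N_0$. If not, Lemma A.4 gives $E_{k+n}\le2L\sqrt\tau+\Lambda^2B\le\mu^{-1/50}$. As $\hat N_0\le\alpha^3$, in both cases

$$E_{k+n}\le\max\{\mu^{-1/50},\ E_k-2n\mu^{-1/11}\alpha^{-3}\}.\tag{13}$$

Take $\mu=\alpha$ and induct over epochs from $k_1$. Every index is then regular, and $E\le\alpha^{-1/50}$ at every epoch start.

*Rate.* Now let $\mu=\frac14\min\{k,m\}\ge\alpha^4$. At least $k/(2n)$ complete epochs lie between $k/4$ and $k$. Equation 13 applies to each, and the decrements total at least $k\mu^{-1/11}\alpha^{-3}\ge1$. So $E\le\mu^{-1/50}$ at the start of the epoch containing $k$, and $E_k\le2\mu^{-1/50}$. Equation 9 completes the proof. □

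It remains to bound $H_k$ from below. This is the only step that uses the randomness of $x_0$.

**Proposition A.2 (Backtracking has positive density).** *Let $b(T)$ be the number of $k<T$ with $\ell_k\ge1$. For every $T\ge1$,*

$$\mathbb P\big(b(T)\le T/36\big)\le\alpha^{8d}(3/4)^T.$$

*Proof.* Condition on the sample order. Fix a sample $i$, write $z=z_i$, and fix one of the four values of $\theta$. The corresponding update is the smooth map

$$\Phi(x)=x\odot(\mathbf 1-t(x)z),\qquad t(x)=\frac{\theta\,(z^\top(x\odot x)-y_i)}{2\|x\|^2}.$$

*Injectivity.* We claim that $\Phi$ is injective on the open set $\{x>0:|t(x)|<1/4\}$. Given $x'=\Phi(x)$, let $P_\pm=\sum_{z_j=\pm1}(x_j')^2$. The point $x$ is determined by $x'$ and $t=t(x)$, and $t$ solves

$$\frac{(2t-\theta)P_+}{(1-t)^2}+\frac{(2t+\theta)P_-}{(1+t)^2}+\theta y_i=0.$$

The derivative of the left side is

$$\frac{2(1+t-\theta)P_+}{(1-t)^3}+\frac{2(1-t-\theta)P_-}{(1+t)^3}.$$

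It has constant nonzero sign for $|t|<1/4$, because $|1-\theta|\ge1/4$. This proves the claim.

*Expansion.* We have $\nabla t=(\theta z\odot x-2tx)/\|x\|^2$, and $z$ has $d$ entries of each sign. The matrix determinant lemma gives

$$\det\Phi'(x)=(1-t^2)^d\Big[1-\sum_j\frac{x_j^2}{\|x\|^2}\cdot\frac{\theta-2tz_j}{1-tz_j}\Big].$$

For $|t|\le10\varepsilon$, this is within $10^{-3}$ of $1-\theta$. Its magnitude is thus at least $3.9$ for $\theta=5$, and at least $0.2$ for the other three values.

*Counting.* Fix a sequence $(\theta_0,\dots,\theta_{T-1})$ with $j$ entries different from $5$. Consider the initial points that produce this sequence. By Proposition A.1 and Lemma A.2, the composition of the corresponding maps is injective on them, with Jacobian at least $3.9^{T-j}0.2^j$. Their image lies in $[0,\alpha^2]^{2d}$. The initialization cube has volume $\alpha^{-4d}$, so this sequence has probability at most

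$$\alpha^{8d}\,3.9^{-T}\,19.5^{\,j}.$$

By equation 5, $\theta_k\ne5$ requires a backtrack at step $k$, $k-1$ or $k-2$. Thus $b(T)\le T/36$ implies $j\le T/12$. Summing over all such sequences,

$$\mathbb P\big(b(T)\le T/36\big)\le\alpha^{8d}\,3.9^{-T}\sum_{j\le T/12}\binom Tj58.5^{\,j}\le\alpha^{8d}\Big(\frac{2\cdot58.5^{1/12}}{3.9}\Big)^T.$$

The last base is less than $3/4$. □

**Proof of Theorem 4.1.**

*Part 1.* If $m<\infty$, Lemma A.3 gives $\sum_kf_k<\infty$. Equation 12, applied to blocks of length $2n$, then gives $R_k\to0$. If $m=\infty$, Proposition A.1 gives the same conclusion.

*Part 2.* By part 1, Lemma A.4 and equation 9, $\|w_k-\hat w_k\|_1\to0$. It therefore suffices to bound the predictor $\hat\beta$ represented by $\hat w_k$. Put $\nu=A^\top\hat\lambda_k$ and $H=H_k\le\alpha^{-2}$. By Lemma A.1,

$$e^H\hat\beta_j=2\alpha^2\sinh\nu_j+\zeta_j,\qquad|\zeta_j|\le\frac3\alpha\,(1+2|\sinh\nu_j|).$$

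Hence $e^H\nu_j\hat\beta_j\ge\alpha^2\nu_j^2-3|\nu_j|/\alpha$. Since $A\hat\beta=A\beta^*$, we also have $\langle\nu,\hat\beta\rangle=\langle\nu,\beta^*\rangle\le\Lambda\|\nu\|_\infty$. Summing over $j$ yields $\|\nu\|_\infty\le3\Lambda/\alpha^2$.

Substituting this bound gives $\|\hat\beta-2\alpha^2\nu\|_\infty\lesssim1/\alpha$. The vector $\nu$ lies in the row space of $A$, so $\hat\beta-A^+y$ is the orthogonal projection of $\hat\beta-2\alpha^2\nu$ onto $\ker A$. Its norm is $O(\sqrt d/\alpha)$, which is at most $\alpha^{-1/2}$.

*Growth of $H_k$.* Suppose that $b(T')\ge T'/36$ for all $T'\ge T_0$. We always have $W_j\ge\xi W_{j-1}$. At a backtracking step, Lemma A.2 gives $f_j\ge W_j/(22(j+1))$, and so

$$W_j\ge\xi\,e^{1/(22(j+1))}\,W_{j-1}.$$

For $T\ge2T_0$, summation by parts gives

$$\sum_{j<T:\ \ell_j\ge1}\frac1{j+1}\ge\sum_{T'=T_0}^T\frac{b(T')}{T'(T'+1)}\ge\frac1{36}\log\frac T{2T_0}.$$

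Omitting $j=0$ costs at most $1$. If also $T\le m$, then $\xi^T\ge1/4$. Using $W_0=f_0$ and equation 11, we obtain

$$6\hat N_0^2H_T\ge S_{T-1}\ge W_{T-1}\ge\frac{f_0}5\Big(\frac T{2T_0}\Big)^{1/800}\qquad(2T_0\le T\le m).\tag{14}$$

*Part 3.* By Proposition A.2 and Borel–Cantelli, a finite $T_0$ exists almost surely. Also $f_0>0$ almost surely. Equation 14 gives $S_k\to\infty$ and $H_k\to\infty$. Since $R_k\to0$, Lemma A.4 gives $w_k\to w^*$, and hence $\beta_k\to\beta^*$.

*Part 4.* By a union bound, $T_0=\lceil\alpha\rceil$ is valid except with probability $4\alpha^{8d}(3/4)^\alpha\le1/(2\alpha)$. As a function of the first coordinate of $x_0$, the residual $r_0$ is monotone with slope at least $2\alpha$ in magnitude. So $\mathbb P(|r_0|\le\alpha^{-3})\le\alpha^{-2}\le1/(2\alpha)$. Outside these two events, equation 14 gives

$$H_T\ge\alpha^{-12}T^{1/800}\qquad(2T_0\le T\le m).$$

Let $\sigma=\min\{k,m\}$. If $\sigma\le\alpha^{10400}$, the claim follows from $\|\beta_k-\beta^*\|_1\le4d\alpha^2+\Lambda\le\alpha^3$. Otherwise $H_k\ge H_{\lfloor\sigma\rfloor}\ge\alpha/2\ge L$. Lemma A.4 and Proposition A.1 then give

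$$\|\beta_k-\beta^*\|_1\le\|w_k-w^*\|_1\le L\Big(\alpha^2(\sigma/4)^{-1/100}+2\alpha^{12}\sigma^{-1/800}\Big)\le\alpha^{16}\sigma^{-1/800}.\qquad\square$$

### A.3 Proof of the statistical separation

We use two standard facts about random sign matrices, with $K_0$ large and $c_0$ small.

First, let $n\ge K_0s\log(ed/s)$. With probability at least $1-2e^{-c_0n}$, every $s$-sparse $\beta^\circ$ and every $\beta$ satisfy

$$\|\beta-\beta^\circ\|_1\lesssim(\|\beta\|_1-\|\beta^\circ\|_1)_++\sqrt{s/n}\,\|A(\beta-\beta^\circ)\|_2$$

(Foucart & Rauhut, 2013, Theorems 9.2, 6.13 and 4.25). On this event, $\beta^*=\beta^\circ$ is the unique solution of problem 3, and equation 6 holds with $\kappa\lesssim\sqrt s$.

Second, let $n\le d/K_0$. With probability at least $1-2e^{-c_0d}$, all $n$ singular values of $A$ are at least $\sqrt d/2$ (Vershynin, 2012, Theorem 5.39).

On both events we may take $\Lambda=d^2$. Theorem 4.1 then gives the full-memory claim and the vanishing training loss.

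For short memory, let $\Pi=A^+A$. The law of $A$ is invariant under signed column permutations, so $\mathbb E\,\Pi$ is a multiple of the identity, with trace at most $n$. By Markov's inequality, $\|\Pi\beta^\circ\|_2^2\le\frac14\|\beta^\circ\|_2^2$ with probability at least $1-4n/d$. Since $A^+y=\Pi\beta^\circ$, part 2 of the theorem gives

$$\liminf_k\|\beta_k-\beta^\circ\|_2\ge\frac{\sqrt3}2\|\beta^\circ\|_2-\alpha^{-1/2}\ge\frac{\|\beta^\circ\|_2}{\sqrt2},$$

where the last step uses $\|\beta^\circ\|_2\ge1/d$. □
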